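\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Solving Minty Games in the $\ell_\infty$ Geometry of Adaptive Methods:\\ Dimension-Free Query Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

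\begin{abstract}
Coordinate-wise methods are attractive because, for minimization, they can have dimension-free guarantees in the $\ell_\infty$ geometry. We ask whether any method has such a guarantee for non-convex games under the Minty condition. The gradient field is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$, and a Minty point has $\ell_\infty$ norm at most $D$. A randomized algorithm queries exact gradients in the cube of radius $5D$ and must make their expected $\ell_1$ norm at most $\epsilon$. Let $\kappa=LD/\epsilon$. We prove that a number of queries depending only on $\kappa$ suffices, but that this number is enormous. For min-max games it is at least doubly exponential in $\kappa^{1/2}$ and at most triply exponential in $\kappa^4$. For two-player general-sum games it is a tower of exponentials of height $\Theta(\log\kappa)$. Thus, in the latter class, the optimal dimension-free accuracy after $T$ queries is $LD\,2^{-\Theta(\log^*T)}$. The upper bounds count queries and do not limit computation.
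\end{abstract}

\section{Introduction}
A common explanation for the success of \textsc{Adam} and \textsc{Adagrad} is that they work in the $\ell_\infty$ geometry \cite{xie,jiang}. The simplest example is sign descent, which is \textsc{Adam} without memory. Suppose that the gradient of a loss is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$, and that a minimizer lies within $\ell_\infty$ distance $D$ of the initial point. Sign descent then finds a gradient of $\ell_1$ norm at most $\epsilon$ in $\mathcal O(\kappa^2)$ steps, where $\kappa=LD/\epsilon$ \cite[Theorem 3.2]{xie}. This bound needs no convexity and does not involve the dimension $d$.

The training of generative adversarial networks has motivated adaptive methods for non-convex games. Barazandeh, Tarzanagh and Michailidis \cite{btm} combine adaptive momentum with an extra-gradient step and prove convergence under the Minty condition; see also \cite{liu,dou}. Their bound contains explicit factors of $d$. The ordinary extra-gradient bound also acquires such factors when it is converted to the norms above. Anagnostides et al.\ \cite{afsz} solve Minty problems in time polynomial in $d$ and $\log(1/\epsilon)$. Guarantees suited to the $\ell_\infty$ geometry are known under more structure, such as bilinear box-simplex games \cite{sherman} or monotone fields that are smooth in a fixed diagonal metric \cite{env}. This raises the question of whether a better algorithm can remove the dimension under the Minty condition alone.

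This paper shows that the dimension can be removed, but only at a prohibitive price. We consider randomized algorithms that query exact gradients in the cube of radius $5D$. Let $T_{\rm zs}(\kappa)$ and $T_{\rm gs}(\kappa)$ be the numbers of queries needed, uniformly in $d$, for zero-sum and general-sum Minty games. For large $\kappa$ we prove
\begin{equation}\label{eq:main}
e^{e^{c\sqrt\kappa}}\le T_{\rm zs}(\kappa)\le e^{e^{e^{C\kappa^4}}},
\qquad
\tow(\lfloor c\log\kappa\rfloor)\le T_{\rm gs}(\kappa)\le \tow(\lceil C\log\kappa\rceil),
\end{equation}
where $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$. In this model, therefore, no method has a polynomial or singly exponential dimension-free guarantee for Minty min-max games. An analysis that uses only Lipschitz continuity and the Minty inequality cannot even give a tower of fixed height. The zero-sum structure does give one. A separation between min-max problems and variational inequalities was shown in \cite{sa} for quadratic problems in the Euclidean geometry.

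The proofs adapt ideas from two other areas. The general-sum lower bound uses the recursion over scales of Beimel, Nissim and Stemmer \cite{bns} from differential privacy, inside a hidden-chain argument as in \cite{cdhs}. The random profiles in the upper bound are modeled on the hard distributions for private interior point problems \cite{bnsv,clnss}. Our concentration lemma is a quantitative relative of Kalton's theorem on interlacing graphs \cite{kalton}. The improvement for zero-sum games quantifies the rigidity of smooth functions on $c_0$ studied by Wells and H\'ajek \cite{wells,hajek}. All the versions needed here are proved in full.

Section~\ref{sec:form} states the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:conv} contains the upper bounds and Section~\ref{sec:hard} the lower bounds. Proofs are in the Appendix.

\section{Formulation of the Problem}\label{sec:form}
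Let $\z=(\btheta,\balpha)\in\R^d$. The first player chooses $\btheta$ to minimize $F_1(\z)$, and the second chooses $\balpha$ to minimize $F_2(\z)$. Each loss is differentiable in its owner's variable. The \emph{gradient field} of the game is
\[
V(\z)=[\nabla_{\btheta}F_1(\z),\ \nabla_{\balpha}F_2(\z)].
\]
The game is \emph{zero-sum} if $F_1=-F_2=F$, which is the problem $\min_{\btheta}\max_{\balpha}F(\btheta,\balpha)$. The term \emph{general-sum} means that no relation between the losses is assumed. Games are defined on the cube $Q=[-5D,5D]^d$.

\begin{deff}[Minty Point]
A point $\z_*$ is a Minty point if $\langle V(\z),\z-\z_*\rangle\ge0$ for all $\z\in Q$.
\end{deff}

\begin{deff}[$\epsilon$-Stochastic First-Order Nash Equilibrium]
A random point $\z\in Q$ is an $\epsilon$-SFNE if $\E\|V(\z)\|_1\le\epsilon$.
\end{deff}
This is the $\ell_1$ counterpart of the criterion in \cite{btm}. An algorithm knows the dimensions and $L,D,\epsilon$. It may use randomness and unlimited computation, and it learns about the game by evaluating $V$ at adaptively chosen points of $Q$.

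Throughout, $c$ and $C$ denote positive absolute constants, and $\log^*d$ is the least $h$ with $\tow(h)\ge d$. Maxima, signs, absolute values and inequalities of vectors are coordinate-wise.

\section{The Windowed Extra-Gradient Algorithm}\label{sec:alg}
The algorithm runs over a finite ordered set $\Omega$ of times and maintains estimates $\x_t$ of a Minty point. A \emph{$k$-profile} is a multiset $S=\{s_1\le\dots\le s_k\}$ in an ordered set. For even $k$, a $k$-profile in $\Omega$ defines the point
\begin{equation}\label{eq:z}
\z(S)=\frac2k\sum_{r=1}^{k/2}\ \max_{s_r\le t\le s_{k+1-r}}\x_t .
\end{equation}

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\Omega$, an even $k$, a step $\lambda$, a distribution $\pi$ on finitely many pairs $(V,\z_*)$, and a rounded oracle $\tV$.}
\For{$t\in\Omega$, in increasing order}{
$\x_t=\E_\pi[\z_*\mid\text{answers received before time }t]$\;
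query $\z(S)$ for every $k$-profile $S$ with $\max S=t$\;
query $\z(S)-\lambda\sign\tV(\z(\widetilde S))$ for every such $S$ and every $k$-profile $\widetilde S$ with $\max\widetilde S<\min S$\;
}
\Output{the queried point whose answer has the least $\ell_1$ norm.}
\caption{Windowed extra-gradient}\label{alg}
\end{algorithm}

\medskip
Two features of Algorithm~\ref{alg} need comment.\\
\textbf{(1)} The distribution $\pi$ and the rounding are proof devices. The minimax theorem turns a guarantee for every $\pi$ into one randomized algorithm that works for every game.\\
\textbf{(2)} The estimates may change by a constant in $\ell_\infty$ at every step. Averaging maxima over nested windows makes $\z(S)$ insensitive, in $\ell_\infty$, to moving all the windows at once. We use this to find separated windows with nearly equal gradients.

\section{Convergence Analysis}\label{sec:conv}
All results concern games with the following two properties.

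\begin{assum}[Lipschitz Gradient Field]\label{as:lip}
$\|V(\z)-V(\z')\|_1\le L\|\z-\z'\|_\infty$ for all $\z,\z'\in Q$.
\end{assum}

\begin{assum}[Minty Condition]\label{as:minty}
There is a Minty point with $\|\z_*\|_\infty\le D$.
\end{assum}

Continuity and the Minty inequality give $V(\z_*)=0$, so $\|V(\z)\|_1\le L\|\z-\z_*\|_\infty$. In the lemmas and proofs we rescale so that $L=D=1$.

We next define the set of times. Fix integers $h,n\ge1$ and $B\ge2$. Let $\Omega_0=\{0,\dots,n^2\}$. For $1\le i\le h$, let $\Omega_i=\{1,\dots,B\}^{\Omega_{i-1}}$ be the set of words whose positions are indexed by $\Omega_{i-1}$, in lexicographic order. We use $\Omega=\Omega_h$ and $k=2^h$.

For $\xi\in\Omega_i$ and $s\in\Omega_{i-1}$, let $[\xi]_s$ be the interval of words that agree with $\xi$ at all positions before $s$. The \emph{lift by $\xi$} of a profile $S$ in $\Omega_{i-1}$ consists of the two endpoints of $[\xi]_s$ for each $s\in S$. A \emph{seed} is a tuple $\xi=(\xi_1,\dots,\xi_h)\in\Omega_1\times\dots\times\Omega_h$. For $v\in\Omega_0$, put $S_0(v)=\{v\}$ and let $S_i(v)$ be the lift of $S_{i-1}(v)$ by $\xi_i$. Write
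\[
S(v,\xi)=S_h(v),\qquad \mu_i(v)=\min S_i(v),\qquad W_i(v)=[\xi_i]_{\mu_{i-1}(v)} .
\]
Then $W_i(v)$ is the smallest interval containing $S_i(v)$, and by induction it shrinks as $v$ increases. We call $W_1(v)\times\dots\times W_h(v)$ the \emph{$v$-cell} of $\xi$. The $v$-cells partition the seeds, and these partitions become finer as $v$ increases.

Two $k$-profiles are \emph{adjacent} if their numbers of points in every initial segment differ by at most one.

\begin{lemma}\label{lem:adj}
Lifts of adjacent profiles by the same word are adjacent. If all $\x_t\in[-1,1]^d$, then adjacent $k$-profiles in $\Omega$ satisfy $\|\z(S)-\z(S')\|_\infty\le4/k$.
\end{lemma}

The next lemma is the only place where the zero-sum structure is used.

\begin{lemma}\label{lem:smooth}
Let a zero-sum game satisfy Assumptions~\ref{as:lip}--\ref{as:minty}, and let $M\ge16$ be a power of two. If $\z_1\ge\dots\ge\z_M$ lie in $[-2,2]^d$ and $\|\z_1-\z_M\|_\infty\le2$, then
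\[
\frac1M\sum_{j<M}\|V(\z_{j+1})-V(\z_j)\|_1\le\frac{C}{\sqrt{\log\log M}} .
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let Assumptions~\ref{as:lip}--\ref{as:minty} hold. Fix vectors $\x_t,\ba\in[-1,1]^d$, elements $u_1<\dots<u_{n+1}$ of $\Omega_0$, and integers $v_j,v_j'\in(u_j,u_{j+1}]$. Independently draw $\xi$ uniformly from a fixed $u_1$-cell and $j$ uniformly from $\{1,\dots,n\}$. Then draw $\xi'$ uniformly from the $u_j$-cell of $\xi$. The quantity
\[
\E\big\|V(\z(S(v_j,\xi))+\ba)-V(\z(S(v_j',\xi'))+\ba)\big\|_1
\]
is at most
\begin{enumerate}
\item[(i)] $Ch\,(2^{-h/2}+1/n+h/B)$ for every game;
\item[(ii)] $C/\sqrt{\log\log n}$ if the game is zero-sum, $h=1$, and $n\ge16$ is a power of two.
\end{enumerate}
\end{lemma}

These lemmas give bounds that do not involve the dimension.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:lip}--\ref{as:minty} hold and let $\kappa=LD/\epsilon\ge2$. In every dimension there is a randomized algorithm that finds an $\epsilon$-SFNE with at most
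\begin{enumerate}
\item[(i)] $\tow(\lceil C\log\kappa\rceil)$ queries for general-sum games;
\item[(ii)] $\exp(\exp(\exp(C\kappa^4)))$ queries for zero-sum games.
\end{enumerate}
Part (i) holds for every vector field that satisfies the two assumptions.
\end{thm}

\section{Hard Instances}\label{sec:hard}
Our hard games hide $\z_*$ in $N$ blocks and reveal at most one new block per query. To keep the gradient large, they must select a block on which the query is still wrong. The Lipschitz constant is governed by the stability of this selection.

A \emph{selector} is a map $p$ from $\R^N$ to probability vectors on $\{1,\dots,N\}$ with two properties. It depends on $\y$ only through $\min(\y,1)$. Also, for each $j\ge0$, if $y_m\ge1$ for all $m>j$, then $p_m(\y)=0$ for all $m>j+1$.

\begin{lemma}\label{lem:sel}
Let $N\ge16$ be a power of two.
\begin{enumerate}
\item[(i)] There is a selector that is $C6^{\log^*N}$-Lipschitz from $\ell_\infty$ to $\ell_1$, and for which $y_N\ge1$ and $p_m(\y)>0$ imply $y_j>1/2$ for all $j\ge m$.
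\item[(ii)] There is a $C^2$ selector whose first two derivatives, as multilinear maps from $\ell_\infty$ to $\ell_1$, have norm at most $C(\log\log N)^2$, and for which $y_N\ge1$ and $p_m(\y)>0$ imply $y_m>1/4$.
\end{enumerate}
\end{lemma}

Give each player $Nb$ coordinates, split into blocks $I_1,\dots,I_N$ of size $b$. For a sign vector $\z_*=(\btheta^*,\balpha^*)$, define
\[
q_m=\frac8b\sum_{i\in I_m}(\theta_i-\theta_i^*)^2,\quad
r_m=\frac8b\sum_{i\in I_m}(\alpha_i-\alpha_i^*)^2,\quad
y_m=\frac8b\sum_{i\in I_m}(\theta_i-\theta_i^*)^2(\alpha_i-\alpha_i^*)^2 .
\]
\textbf{(I) A general-sum game.} With the selector of Lemma~\ref{lem:sel}(i), set
\begin{equation}\label{eq:gs}
F_1=\sum_m p_m(\mathbf r)\,q_m,\qquad F_2=\sum_m p_m(\mathbf q)\,r_m .
\end{equation}
Each player's block is selected by the opponent, so $V$ contains no derivative of $p$.

\medskip\noindent
\textbf{(II) A min-max game.} With the selector of Lemma~\ref{lem:sel}(ii), set
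\begin{equation}\label{eq:zs}
F=\sum_m p_m(\y)\,(q_m-r_m).
\end{equation}
Here $V$ does contain derivatives of $p$. They cancel in the Minty inequality, because $\y$ is unchanged when one player's error is multiplied and the other's is divided by the same number.

\begin{thm}\label{thm:lower}
For every sufficiently large $d$, a randomized algorithm that finds an $\epsilon$-SFNE under Assumptions~\ref{as:lip}--\ref{as:minty}, with queries in $Q$, needs at least $c\,d/\log d$ queries in each of the following cases:
\begin{enumerate}
\item[(i)] general-sum games with $\epsilon\le c\,LD\,6^{-\log^*d}$, even if each loss is a convex quadratic in its owner's variable;
\item[(ii)] zero-sum games with $\epsilon\le c\,LD/(\log\log d)^2$.
\end{enumerate}
\end{thm}

Let $T_{\rm gs}(\kappa)$ and $T_{\rm zs}(\kappa)$ be the suprema, over all dimensions, of the optimal query counts for the two classes. We combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}, taking $d$ as large as the latter permits.

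\begin{cor}\label{cor:main}
The bounds \eqref{eq:main} hold for all sufficiently large $\kappa$. In particular, for general-sum games under Assumptions~\ref{as:lip}--\ref{as:minty}, the best accuracy that $T$ queries guarantee in all dimensions is $LD\,2^{-\Theta(\log^*T)}$ as $T\to\infty$.
\end{cor}

For zero-sum games a gap of one exponential remains, and we do not know which bound is closer to the truth.

\begin{rmk}
The query count in Theorem~\ref{thm:lower} is optimal up to factors logarithmic in $d$ and $\kappa$, by the extra-gradient cut of \cite{afsz}. Let $L=D=1$ and $\epsilon\le1/2$. If $\x\in[-1,1]^d$ has $\|V(\x)\|_1>\epsilon$, then $\w=\x-\frac\epsilon2\sign V(\x)$ satisfies $\langle V(\w),\x-\z_*\rangle\ge\epsilon^2/4$. The cut through $\x$ with normal $V(\w)$ therefore keeps every point within $\ell_\infty$ distance $\epsilon^2/12$ of $\z_*$. Hence the center-of-gravity method stops after $\mathcal O(d\log\kappa)$ queries.
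\end{rmk}

\section*{Appendix}
We first prove the upper bounds and then the lower bounds.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:adj}}]
Consider the lift of $S$ by a word $\xi$, and the initial segment ending at a word $t$. If $t<\xi$, this segment contains only left endpoints $\min[\xi]_s$, which are non-decreasing in $s$. Their number in the segment is thus the number of points of $S$ in an initial segment determined by $\xi$ and $t$. If $t\ge\xi$, the same reasoning applies to the right endpoints outside the segment. This proves the first claim.

Adjacency gives $s_r'\le s_{r+1}$ and $s_r\le s'_{r+1}$. Hence window $r+1$ of $S$ in \eqref{eq:z} lies inside window $r$ of $S'$. Matching these terms leaves one term of each sum, so $\z(S)\le\z(S')+4/k$. The reverse inequality follows by symmetry.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
The fields $V$ and $\nabla F$ differ by fixed signs, so we work with $\nabla F$. Its $\ell_1$ norm on $Q$ is at most $6$. Call $(\z;\w_1,\dots,\w_m)$ \emph{admissible} if $|\z|+\sum_i|\w_i|\le4$ in every coordinate. In the first two steps we may assume that $m$ is large, by increasing $C$.

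\medskip\noindent\textbf{Step 1.} We show that every admissible family satisfies
\begin{equation}\label{eq:weak}
\Big\|\frac1m\sum_i\nabla F(\z+\w_i)-\nabla F(\z)\Big\|_1\le\frac C{\sqrt{\log m}} .
\end{equation}
Let $\ell=\lfloor\frac12\log_2m\rfloor$. Let $\eta_1,\dots,\eta_m$ be independent, each an average of $\ell$ independent uniform signs, and put $Z=\sum_i\eta_i\w_i$. Then $Z$ is a sum of $\ell$ independent centered vectors of $\ell_\infty$ norm at most $4/\ell$. Taylor's inequality, applied to one summand at a time, gives
\[
|\E F(\z+\ba+Z)-F(\z+\ba)|\le 8/\ell\qquad\text{whenever }\|\ba\|_\infty\le1 .
\]
Subtract the case $\ba=0$ and apply Taylor's inequality in $\ba$. For $\|\ba\|_\infty\le\ell^{-1/2}$ we obtain $\langle\E\nabla F(\z+Z)-\nabla F(\z),\ba\rangle\le17/\ell$. Thus
\[
\|\E\nabla F(\z+Z)-\nabla F(\z)\|_1\le17/\sqrt\ell .
\]
The same argument at $\z+\w_i$, with $\w_i$ omitted from the family, shows that $\E[\nabla F(\z+Z)\mid\eta_i=1]$ is within $17/\sqrt\ell$ of $\nabla F(\z+\w_i)$. The average of these conditional expectations is $\E[Y\nabla F(\z+Z)]$, where $Y=\frac{2^\ell}m\sum_i\mathbf 1\{\eta_i=1\}$. Since $\E|Y-1|\le\sqrt{2^\ell/m}\le m^{-1/4}$, we get \eqref{eq:weak}.

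\medskip\noindent\textbf{Step 2.} We move the norm inside the average:
\begin{equation}\label{eq:strong}
\gamma:=\frac1m\sum_i\|\nabla F(\z+\w_i)-\nabla F(\z)\|_1\le\frac C{\sqrt{\log m}} .
\end{equation}
For a set $A$ of indices, put $\g_A=\nabla F(\z+\sum_{i\in A}\w_i)-\nabla F(\z)$, so that $\|\g_A\|_1\le4$. Let $\sigma_i=\sign\g_{\{i\}}$. Let $\sigma_A$ be the average of the $\sigma_i$ over $A$, and $\bar\sigma$ their average over all indices. Put $r=\lfloor m^{1/6}\rfloor$, and draw disjoint sets $A_1,\dots,A_r$ of size $K=r^4$ uniformly.

Pick $i$ uniformly from $A_l$. Given $i$, the set $A_l\setminus\{i\}$ has the law of a uniformly chosen member of a random family of $r$ disjoint $(K-1)$-sets that avoid $i$. Applying \eqref{eq:weak} at $\z+\w_i$ gives $\|\E[\g_{A_l}\mid i]-\g_{\{i\}}\|_1\le C/\sqrt{\log r}$. Therefore
\[
\E\langle\g_{A_l},\sigma_{A_l}\rangle\ge\gamma-C/\sqrt{\log r}.
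\]
Let $\sigma$ be the vector $\bar\sigma+\sum_l(\sigma_{A_l}-\bar\sigma)$, clipped to $[-1,1]^d$. Then $|\sigma-\sigma_{A_l}|\le\sum_{l'\ne l}|\sigma_{A_{l'}}-\bar\sigma|$. Given $A_l$, each coordinate of each summand has expectation at most $K^{-1/2}+2K/m\le3/r^2$. Here the first term bounds the sampling error, and the second bounds the effect of removing $A_l$. Hence
\[
\E\Big\langle\frac1r\sum_l\g_{A_l},\sigma\Big\rangle\ge\gamma-\frac C{\sqrt{\log r}}-\frac{12}r .
\]
By \eqref{eq:weak}, the left side is at most $C/\sqrt{\log r}$. This proves \eqref{eq:strong}.

\medskip\noindent\textbf{Step 3.} We treat the monotone sequence. Write $M=2^m$, and let $\omega$ be the right side of \eqref{eq:strong}. Draw $s$ uniformly from $\{0,\dots,m-1\}$, and then a uniform pair $I<I'$ of sibling dyadic intervals of length $2^s$ in $\{1,\dots,M\}$. Draw $j\in I$ and $j'\in I'$ independently and uniformly, and set
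\[
\y=\z_j+\z_{j'}-\z_{\max I}.
\]
Fix $j$, and choose one $j'$ for every scale at which $j$ lies in the left sibling. The resulting vectors $\y-\z_j$ are increments of the monotone sequence over non-overlapping ranges. Their absolute values thus sum to at most $2$. We apply \eqref{eq:strong} to them, with zero vectors at the other scales. At each scale a uniform index lies in the left sibling with probability $1/2$, so $\E\|\nabla F(\y)-\nabla F(\z_j)\|_1\le2\omega$. The same argument applies to $j'$.

Let $\Delta(I,I')$ be the mean of $\|\nabla F(\z_j)-\nabla F(\z_{j'})\|_1$ over $I\times I'$. We have shown that $\E\Delta(I,I')\le4\omega$. By the triangle inequality, $\Delta(I,I)$ and $\Delta(I',I')$ are at most $2\Delta(I,I')$. Likewise, the consecutive gradient differences inside any interval $I$ have total norm at most $2|I|\Delta(I,I)$. Fewer than $M2^{-s}$ consecutive pairs cross a boundary at scale $s$, and each contributes at most $2$. The average in the lemma is therefore at most $16\omega+2\,\E2^{-s}\le16\omega+4/m$.
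\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc}}]
We begin with (ii). For $h=1$ we have $\z(S(v,\xi))=\max_{t\in W_1(v)}\x_t$, which is non-increasing in $v$. Apply Lemma~\ref{lem:smooth} to these points, shifted by $\ba$, along $u_1,v_1,\dots,u_n,v_n$. Do the same with $v_j'$ in place of $v_j$. For each $j$, the seed $\xi'$ has the same law as $\xi$, and $S(u_j,\xi')=S(u_j,\xi)$. The triangle inequality gives (ii).

For (i), note that cells are product sets, so $\xi_1,\dots,\xi_h$ are independent. Define the intervals
\[
J_i=[\mu_i(u_j),\ \max S_i(v_j)]\subseteq\Omega_i .
\]

\medskip\noindent\textbf{Step 1.} We show that a stable rule cannot locate $J_i$. Let $e$ assign a measure $e_S$ on $\Omega_i$, of mass at most one, to each $2^i$-profile $S$ in $\Omega_i$. Suppose that $\|e_S-e_{S'}\|_1\le\beta$ for adjacent profiles. We claim that
\begin{equation}\label{eq:label}
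\E\,e_{S_i(v_j)}(J_i)\le\beta+\frac2n+\frac iB .
\end{equation}
For $i=0$, all profiles are adjacent, and each point lies in at most two of the intervals $[u_j,v_j]$. Comparison with one fixed $e_S$ proves the claim.

For $i\ge1$, let $\tau(t,\xi_i)\in\Omega_{i-1}\cup\{\infty\}$ be the first position at which the words $t$ and $\xi_i$ differ. For a profile $S$ in $\Omega_{i-1}$, define $e'_S$ as follows. Evaluate $e$ at the lift of $S$ by $\xi_i$, take the image of this measure under $\tau(\cdot,\xi_i)$, discard the mass at $\infty$, and average over $\xi_i$. By Lemma~\ref{lem:adj}, $e'$ satisfies the same stability hypothesis.

If $t\in J_i$, then $t\in W_i(u_j)$, so $\tau(t,\xi_i)\ge\mu_{i-1}(u_j)$. Now fix $j,\xi_1,\dots,\xi_{i-1}$, and put $s=\max S_{i-1}(v_j)$. The profile $S_i(v_j)$ depends only on the letters of $\xi_i$ before $s$. The letter at $s$ is uniform and independent of these, because $s\ge\mu_{i-1}(u_1)$. The words with $\tau(t,\xi_i)>s$ therefore have expected mass at most $1/B$. It follows that
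\[
\E\,e_{S_i(v_j)}(J_i)\le\E\,e'_{S_{i-1}(v_j)}(J_{i-1})+1/B,
\]
and \eqref{eq:label} follows by induction.

\medskip\noindent\textbf{Step 2.} We apply this to a variance decomposition. Map $\g\in\R^d$ to the element $H(\g)\in L^2(\R)^d$ whose $l$-th component is the indicator of the interval between $0$ and $g_l$. Then $\|H(\g)-H(\g')\|^2=\|\g-\g'\|_1$. Put
\[
\phi(S)=H\big(V(\z(S)+\ba)\big)/\sqrt3 .
\]
We have $\|\phi\|\le1$. By Lemma~\ref{lem:adj}, the values of $\phi$ at adjacent profiles are within $\rho=2^{1-h/2}$ of each other.

Fix $i\ge1$. For a $2^{i-1}$-profile $S$ in $\Omega_{i-1}$, let $\Phi_S$ be the value of $\phi$ after lifting $S$ successively by $\xi_i,\dots,\xi_h$. Reveal first $\xi_{i+1},\dots,\xi_h$, and then the letters of $\xi_i$ in order. Let $e_S(s)$ be the expected squared norm of the martingale difference of $\Phi_S$ at position $s$.

By orthogonality, $e_S$ has mass at most one. It vanishes at all positions $s\ge\max S$. For adjacent $S,S'$, the Cauchy--Schwarz inequality gives
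\[
\|e_S-e_{S'}\|_1\le\|\Phi_S-\Phi_{S'}\|_{L^2}\big(\|\Phi_S\|_{L^2}+\|\Phi_{S'}\|_{L^2}\big)\le2\rho .
\]
Given $j$, the $u_j$-cell and all words other than $\xi_i$, the unrevealed letters of $\xi_i$ are those from position $\mu_{i-1}(u_j)$ onward. The expected conditional variance of $\phi(S(v_j,\xi))$ given this information is therefore $\E\,e_{S_{i-1}(v_j)}(J_{i-1})$. The Efron--Stein inequality on each $u_j$-cell, together with \eqref{eq:label}, yields
\[
\E\|\phi(S(v_j,\xi))-\phi(S(v_j,\xi'))\|^2\le2h\Big(2\rho+\frac2n+\frac hB\Big).
\]
Multiplying by $3$ bounds the expected $\ell_1$ distance between the gradients. Finally, $S(v_j,\xi')$ and $S(v_j',\xi')$ are adjacent, so replacing $v_j$ by $v'_j$ costs at most $4\cdot2^{-h}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Put $\lambda=\epsilon/4$ and $\delta=\epsilon^2/2000$. We choose the parameters so that the bound in Lemma~\ref{lem:conc} is at most $\delta$ and $B\ge\max(\delta^{-2},200h)$.
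\begin{itemize}
\item For (i), take $h=\lceil C\log\kappa\rceil$ and $B=n=2^h$.
\item For (ii), take $h=1$, $B=\lceil\delta^{-2}\rceil$, and the least power of two $n$ with $\log\log n\ge C\delta^{-2}$.
\end{itemize}
Algorithm~\ref{alg} makes at most $T=2|\Omega_h|^{2k}$ queries. Since $|\Omega_i|=B^{|\Omega_{i-1}|}$, this is within the stated bounds after enlarging $C$. It remains to prove accuracy.

\medskip\noindent\textbf{Step 1} (Reduction to a known distribution). Round each query to a fixed finite $\delta/2$-net of $Q$ in $\ell_\infty$. Round each answer to a fixed finite $\delta/2$-net of the $\ell_1$ ball of radius $6$. The resulting oracle $\tV$ satisfies $\|\tV(\z)-V(\z)\|_1\le\delta$ on $Q$.

There are finitely many rounded oracles, and finitely many deterministic strategies that query $T$ net points and output a net point. Let the loss $\mathcal L$ be the $\ell_1$ norm of $\tV$ at the output. By the minimax theorem for finite games, it suffices to achieve $\E\mathcal L\le\epsilon/2$ against every distribution on rounded oracles. A mixture of strategies then achieves this against every oracle, and its output is an $\epsilon$-SFNE.

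Given such a distribution, attach to each rounded oracle one instance $(V,\z_*)$ of the class that produces it. This defines $\pi$. Under $\pi$, the sequence $\x_t$ is a martingale in $[-1,1]^d$.

\medskip\noindent\textbf{Step 2} (Three profiles). The following draws are used only in the analysis and are independent of the instance. Draw $u$ uniformly from $\{0,n,\dots,(n-1)n\}$, $v$ uniformly from $\{u+1,\dots,u+n\}$, and a uniform seed $\xi$. Given these, draw $\widetilde\xi$ uniformly from the $u$-cell of $\xi$, and independently draw $\xi'$ uniformly from its $(v-1)$-cell. Define
\[
\widetilde S=S(u+1,\widetilde\xi),\qquad S=S(v,\xi),\qquad S'=S(v,\xi'),
\]
and let $\widetilde\z,\z,\z'$ be the corresponding points \eqref{eq:z}. Put $\ba=-\lambda\sign\tV(\widetilde\z)$ and
\[
\Delta_1=\|V(\z)-V(\widetilde\z)\|_1,\qquad \Delta_2=\|V(\z+\ba)-V(\z'+\ba)\|_1 .
\]
For a fixed instance, all the $\x_t$ are fixed. Conditioning also on $v-u$, Lemma~\ref{lem:conc} with $u_j=(j-1)n$ gives $\E\Delta_1\le\delta$. Next, condition on the instance, $u$, the $u$-cell and $\widetilde\xi$. This fixes $\ba$ and leaves $v$ and $\xi$ independent and uniform on their ranges. The lemma with $u_j=u+j-1$ then gives $\E\Delta_2\le\delta$.

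An interval $[\eta]_s$ splits into $B$ \emph{children} according to the letter at $s$, which we call its first free letter. Let $J$ be the child of $W_h(v-1)$ that contains $\xi_h'$. Given $u,v,\xi,\widetilde\xi$, it is uniform among the $B$ children. Consider the event
\[
\mathcal A=\{\max\widetilde S<\min S,\quad \max S<\min J,\quad S'\subseteq J\}.
\]
We claim that $\Pr(\mathcal A)\ge1/7$. Fix a seed and indices $v_0<v_1$. Suppose that, for each $i<h$, the first free letter of the $i$-th word in $W_i(v_0)$ is not $1$. By induction, $\mu_i(v_1)>\mu_i(v_0)$ for all $i<h$. Hence $W_h(v_1)$ lies in a single child of $W_h(v_0)$. We require this condition for $\widetilde\xi$ and $\xi$ at $u$, and for $\xi$ and $\xi'$ at $v-1$. It fails with probability at most $4h/B$.

When it holds, $\mathcal A$ follows from
\[
\widetilde\xi_h(s_1)<\xi_h(s_1),\qquad \xi_h(s_2)<\xi_h'(s_2),\qquad\text{where } s_1=\mu_{h-1}(u),\ s_2=\mu_{h-1}(v-1).
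\]
These four letters are independent and uniform, except that the middle two coincide if $s_1=s_2$. Thus $\Pr(\mathcal A)\ge\frac16(1-\frac3B)-\frac{4h}B\ge\frac17$.

\medskip\noindent\textbf{Step 3} (The martingale bound). Put $\g=\tV(\z+\ba)$, so that $\|\g\|_1\le4$. We show that
\begin{equation}\label{eq:mart}
\E\big[\mathbf 1_{\mathcal A}\langle\g,\z'-\z_*\rangle\big]\le8/\sqrt B .
\end{equation}
On $\mathcal A$, the answer $\g$ is received at time $\max S<\min J$. Since the draws of Step 2 are independent of the instance, we may replace $\z_*$ by $\x_{\min J}$ in \eqref{eq:mart}. Also, $S'\subseteq J$ implies
\[
|\z'-\x_{\min J}|\le\mathbf o_J:=\max_{t\in J}|\x_t-\x_{\min J}| .
\]
Fix $u,v,\xi,\widetilde\xi$ with $\max\widetilde S<\min S$, and condition on all answers through time $\max S$. This fixes $\g$. The children lying after $\max S$ are disjoint time intervals. By Doob's $L^2$ inequality and the orthogonality of martingale increments, the sum of $\E\,o_{J,l}^2$ over these children is at most $4$ for each coordinate $l$. The sum of $\E\,o_{J,l}$ is therefore at most $2\sqrt B$. Multiplying by $|g_l|/B$ and summing over $l$ proves \eqref{eq:mart}.

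\medskip\noindent\textbf{Step 4} (The Minty inequality). Since $\|\g-\tV(\widetilde\z)\|_1\le\lambda+\Delta_1+2\delta$, we have
\[
-\langle\g,\ba\rangle\ge\lambda\big(\|\tV(\widetilde\z)\|_1-\lambda-\Delta_1-2\delta\big).
\]
Assumption~\ref{as:minty} at $\z'+\ba$ gives $\langle\g,\z'+\ba-\z_*\rangle\ge-3(\Delta_2+\delta)$. The point $\widetilde\z$ is queried, so $\mathcal L\le\|\tV(\widetilde\z)\|_1$. Together these inequalities give
\[
\lambda\mathcal L\le\lambda^2+\Delta_1+3\Delta_2+5\delta+\langle\g,\z'-\z_*\rangle .
\]
Multiply by $\mathbf 1_{\mathcal A}$, which is independent of $\mathcal L$, and take expectations. Steps 2 and 3 yield
\[
\E\mathcal L\le\lambda+\frac7\lambda\Big(9\delta+\frac8{\sqrt B}\Big)\le\lambda+\frac{119\,\delta}\lambda\le\frac\epsilon2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sel}(i)}]
Let $(u_m)_{m\in\mathbb Z}$ be non-decreasing, with $u_m=0$ for $m\le0$ and $u_m=1$ for $m\ge N$. Call $m$ \emph{interior} if $u_m>0$ and $u_{m-1}<1$. We first construct a probability vector $P(u)$ supported on interior indices, and write $K(N)$ for its Lipschitz constant from $\ell_\infty$ to $\ell_1$. For $N=3$, the choice $P_m=u_m-u_{m-1}$ gives $K(3)\le6$. We claim that
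\begin{equation}\label{eq:rec}
K(2^n)\le6K(n+1)+144 .
\end{equation}
Let $[\cdot]_0^1$ denote clipping to $[0,1]$. For $N=2^n$ and $0\le l\le n$, put
\[
v_l=\max_{a\in\mathbb Z}\min\{\tfrac12-u_a,\ u_{a+2^l}-\tfrac12\},\qquad u_l'=[6v_l-1]_0^1,
\]
and let $u'_{-1}=0$. The sequence $u'$ is non-decreasing, has $u'_n=1$, and is $6$-Lipschitz in $u$. Use the construction for $n+1$ indices to draw an interior index $l$ of $u'$. Then $v_l>1/6$, and either $l=0$ or $v_{l-1}<1/3$.

Let $g=\max(1,2^{l-1})$. For multiples $m$ of $g$, define
\[
w^l_m=\big[\min\{u_m,\ 1-u_{m-1},\ \tfrac12-u_{m-3g},\ u_{m+3g}-\tfrac12\}\big]_0^1 ,
\]
and let $w_m^l=0$ otherwise. Indices of positive weight are interior. They lie in $[m_0-3g,m_0+3g)$, where $m_0$ is the first index with $u_{m_0}\ge1/2$, so there are at most six of them. Hence $u\mapsto w^l$ is $12$-Lipschitz from $\ell_\infty$ to $\ell_1$.

We check that $\|w^l\|_1\ge1/6$ for every $l$ that can be drawn. Since $v_l>1/6$, some $a$ has $u_a<1/3$ and $u_{a+2^l}>2/3$. If $l=0$, then $w^l_{a+1}\ge1/6$. Otherwise, let $m'$ be the first multiple of $g$ with $u_{m'}\ge1/2$. Since $v_{l-1}<1/3$, some $m\in\{m'-g,m'\}$ has $1/6<u_m<5/6$. This $m$ satisfies $a-g<m<a+3g$, and so $w_m^l\ge1/6$.

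Let $P(u)$ be the expectation of $w^l/\max(\|w^l\|_1,1/6)$ over the drawn $l$. This normalization is $12$-Lipschitz in $\ell_1$, which proves \eqref{eq:rec}.

The sequence $N_0=3$, $N_{h+1}=2^{N_h-1}$ satisfies $N_h\ge\tow(h)+2$, and \eqref{eq:rec} gives $K(N_h)\le35\cdot6^h$. A construction for $N_h$ also serves every smaller $N$. Finally, put $p(\y)=P(u)$, where $u_m=\min_{j\ge m}[2y_j-1]_0^1$ for $1\le m<N$. This sequence is $2$-Lipschitz in $\y$ and depends only on $\min(\y,1)$. The condition $u_{m-1}<1$ gives the selector property, and $u_m>0$ gives the last assertion of (i).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sel}(ii)}]
Write $N=2^n$ and $\Lambda=\lceil\log n\rceil+3$. Fix a non-decreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

We run a randomized binary search, starting from the interval $(0,N]$. At an interval $(a,a']$ with midpoint $m$, the search does one of three things:
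\begin{itemize}
\item it moves to $(m,a']$ with probability $1-\chi(4y_m-1)^\Lambda$, which is positive only if $y_m<1/2$;
\item it moves to $(a,m]$ with probability $1-\chi(4-4y_m)^\Lambda$, which is positive only if $y_m>3/4$;
\item otherwise it stops and returns $m$, which is possible only if $1/4<y_m<1$.
\end{itemize}
On reaching an interval $(m-1,m]$ it returns $m$. Let $p(\y)$ be the law of the result. It is a $C^2$ function of $\y$ and depends only on $\min(\y,1)$.

If the search reaches $(m-1,m]$, then $m=1$ or $y_{m-1}<1/2$, and also $m=N$ or $y_m>3/4$. Together with the stopping rule, this proves both claims about the support of $p$.

In a neighborhood of any $\y$, the search follows one fixed path until it stops. Let $s_1,\dots,s_n$ be the stopping probabilities along this path. Each is locally the $\Lambda$-th power of $\chi$ composed with an affine function of one coordinate. For $0\le\chi\le1$ we have $\chi^{\Lambda-2}\le e^2\chi^\Lambda+e^{2-\Lambda}$. With $\sigma_l=s_l+1/n$, it follows that
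\[
|s_l'|\le C\Lambda\sigma_l,\qquad |s_l''|\le C\Lambda^2\sigma_l .
\]
For $\|\ba\|_\infty\le1$, the function $\Psi=\langle p,\ba\rangle$ is affine in each $s_l$. Its derivative $\partial_l\Psi$ is $\prod_{i<l}(1-s_i)$ times a factor in $[-2,2]$ that depends only on later stopping probabilities. Put $R_l=\sum_{i<l}\sigma_i$. Then $|\partial_l\Psi|$, and also $|\partial_j\partial_l\Psi|$ for $j<l$, are at most $2e^{2-R_l}$. By the chain rule, both derivatives of $p$ have norm at most
\[
C\Lambda^2\sum_l\sigma_l(1+R_l)e^{-R_l}\le Ce^2\Lambda^2\int_0^\infty(1+R)e^{-R}\,dR ,
\]
where we used $\sigma_l\le2$. This is $\mathcal O((\log\log N)^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $D=1$ and $b=\lceil32\log(2N^2)\rceil$. Let $N$ be the largest power of two with $2Nb\le d$, so that $N\ge c\,d/\log d$. The losses ignore any remaining coordinates. Draw the signs of $\z_*$ independently and uniformly.

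Call block $m$ \emph{far} at $\z$ if more than $b/8$ of its indices satisfy both $|\theta_i-\theta^*_i|\ge1$ and $|\alpha_i-\alpha_i^*|\ge1$. In that case $q_m,r_m,y_m>1$.

\medskip\noindent\textbf{Step 1} (Lipschitz constants). On $Q$, the functions $q_m,r_m,y_m$ and their first two derivatives are bounded by absolute constants, as multilinear forms on $\ell_\infty$. By Lemma~\ref{lem:sel} and the product and chain rules, $V$ is $L_0$-Lipschitz from $\ell_\infty$ to $\ell_1$. Here $L_0=C6^{\log^*N}$ for \eqref{eq:gs}, and $L_0=C(\log\log N)^2$ for \eqref{eq:zs}.

\medskip\noindent\textbf{Step 2} (The Minty condition and the size of $V$). For \eqref{eq:gs},
\[
\langle V(\z),\z-\z_*\rangle=2(F_1+F_2)\ge0 .
\]
Suppose that block $N$ is far. The sets $\{m:\min_{j\ge m}q_j>1/2\}$ and $\{m:\min_{j\ge m}r_j>1/2\}$ are final segments, so one contains the other. They support $p(\mathbf q)$ and $p(\mathbf r)$, respectively. Hence one of the two losses exceeds $1/2$.

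For \eqref{eq:zs}, the vector $\y$ is constant along the curve $(\btheta^*+e^s(\btheta-\btheta^*),\ \balpha^*+e^{-s}(\balpha-\balpha^*))$. Differentiating $F$ along this curve at $s=0$ gives
\[
\langle V(\z),\z-\z_*\rangle=2\sum_mp_m(\y)(q_m+r_m)\ge0 .
\]
On $Q$ we have $q_m,r_m\ge y_m/36$. If block $N$ is far, then $y_m>1/4$ on the support of $p$, so the right side is at least $1/36$.

Thus $\z_*$ is a Minty point of both games. Since $\|\z-\z_*\|_\infty\le6$, both satisfy $\|V(\z)\|_1\ge1/216$ whenever block $N$ is far.

\medskip\noindent\textbf{Step 3} (One block per query). Suppose that all blocks $m\ge s$ are far at $\z$. By the definition of a selector, we may replace the arguments of $p$ with index $m\ge s$ by $1$ and drop the terms with $m>s$. This leaves the losses unchanged near $\z$. Let $V_s$ be the field defined by these modified losses. It depends only on the first $s$ blocks of $\z_*$.

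Consider an algorithm with at most $N-1$ queries, and treat its output as one more query. Simulate it by answering query $s$ with $V_s$. In the simulation, query $s$ is independent of the signs in blocks $m\ge s$. Given that query, each index in such a block satisfies the two inequalities above with probability at least $1/4$, independently of the other indices. By Hoeffding's inequality, the block fails to be far with probability at most $e^{-b/32}$.

By a union bound, with probability at least $1-N^2e^{-b/32}\ge1/2$, every block $m\ge s$ is far at query $s$, for every $s$. On this event the simulation agrees with the true run, and block $N$ is far at the output. Hence, for some fixed $\z_*$, the output satisfies $\E\|V(\z)\|_1\ge1/432$.

Rescaling the variables and the losses to constants $L$ and $D$ turns this bound into $LD/(432L_0)$. For a small enough $c$, this exceeds $\epsilon$ in both cases of the theorem.
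\end{proof}

\end{document}
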